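\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\plim}{plim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}

\title{\bf A Short Proof of Asymptotic Normality for GMM in Dynamic Spatiotemporal ARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic spatiotemporal ARCH models can be estimated by a generalized method of moments (GMM) that combines linear and quadratic moments of Helmert-transformed residuals. Otto, Do\u{g}an and Ta\c{s}p{\i}nar showed that the optimal GMM estimator is asymptotically normal for both finite and large numbers of periods. In this paper, we give a short proof that treats the two cases at once and cites only the textbook martingale central limit theorem. It rests on two observations. First, the conditional variance of the moment functions is, apart from a term that converges by assumption, again a linear-quadratic form with predictable coefficients, so one elementary inequality controls it. Second, the linear moments give the rate of convergence directly, so no separate identification or consistency argument is needed. The proof also yields the exact variance of the moment functions, which corrects the reported closed form when the number of periods is finite.
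\end{abstract}

\section{Introduction}\label{s1}

In the dynamic spatiotemporal autoregressive conditional heteroscedasticity (ARCH) model of \citet{ODT}, henceforth ODT, the log-volatility of a region responds to its own past outcomes and to the current and past outcomes of its neighbors. Taking log-squares turns the model into a spatial dynamic panel with $n$ regions, $T$ periods and two-way fixed effects. ODT remove the fixed effects and estimate the remaining parameters by GMM. Their main result, Theorem~1, gives the limiting normal distribution of the optimal GMM estimator when $n\to\infty$ and $T$ is either finite or divergent.\footnote{All references to statements and formulas of ODT are to the arXiv version of February 2022. Their Theorem~2, on a particular choice of estimated instruments, is a separate result that we do not treat.} In this paper, we prove that theorem from first principles, allowing arbitrary predetermined instruments, skewed disturbances, and quadratic moment matrices with non-zero diagonals.

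Our main tool is a second-moment bound for $a'u+u'Ku$, where $u$ collects the untransformed disturbances, $K$ is a fixed matrix, and each entry of $a$ depends only on the past. Every linear combination of the moment functions at the true parameter has this form, and so do the error terms in their Jacobian. The difficult step in a central limit theorem (CLT) for such a form is to show that its conditional variance stabilizes, because that variance contains a product of the random instruments with the disturbances. Here one property of the Helmert transformation settles the matter: its $t$th contrast annihilates every sequence that is constant from period $t$ onward. This makes the product a form of the same type, and the same bound applies once more.

In the literature, the closest work is \citet{LY}, whose GMM approach ODT adapt. The proof in ODT takes five moment and convergence results from that paper, states two covariance identities without proof, and cites \citet{LY} and \citet{YJL} for the CLT. After an identification analysis, it appeals to \citet[Proposition~2]{Lee} for the passage from the moments to the estimator. Later results address different settings. \citet{KP20} treat a much more general model with fixed $T$, and show that forward differencing and zero diagonals make the linear and quadratic moments uncorrelated. \citet{GQZ} use zero diagonals in a sieve GMM with large $n$ and $T$. The CLT of \citet{SZ} allows either dimension to be large, but has non-stochastic or exogenous linear coefficients. \citet{Ph} studies linear moments with independent units.

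We borrow several ideas. The use of the Helmert transformation with predetermined instruments goes back to \citet{AB}. The martingale representation of a linear-quadratic form is the one used by \citet{KP01}, with the observations ordered by period and then by region as in \citet{YJL} and \citet{KP13}. Bounding an estimator by comparing the criterion with its value at the true parameter is a standard device; see \citet{PP}.

Compared with the argument in ODT, ours is simpler in three respects. First, one inequality, with a proof of a few lines, replaces the imported moment results. Second, the CLT needs no higher moments of the transformed disturbances and no distinction between finite and large $T$; the covariance identities come out of its proof. Finally, the comparison of criteria is valid on the whole parameter space, because one block of moments is exactly linear. We therefore need no limiting criterion, uniform convergence or compactness.

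Section~\ref{spec} recalls the model. Section~\ref{gmme} defines the estimator and states the assumptions and the theorem, and Section~\ref{conc} concludes. The complete proof is in the Appendix.

\section{Model Specification}\label{spec}

For $i=1,\dots,n$ and $t=1,\dots,T$, let $y_{it}=h_{it}^{1/2}\varepsilon_{it}$, where the $\varepsilon_{it}$ are i.i.d.\ with mean zero and variance one. Write $Y_t$, $Y_t^*$ and $h_t^*$ for the $n$-vectors with entries $y_{it}$, $\log y_{it}^2$ and $\log h_{it}$. The log-volatility equation of ODT is
\begin{equation}\label{vol}
h_t^*=\sum_{l=1}^p\rho_{l0}M_lY_t^*+\gamma_0Y_{t-1}^*+\sum_{l=1}^p\delta_{l0}M_lY_{t-1}^*+X_t\beta_0+\mu_0+\alpha_{t0}1_n .
\end{equation}
The $M_l$ are non-stochastic spatial weights matrices, $X_t$ is an $n\times k$ matrix of regressors, and $\mu_0$ and $\alpha_{t0}$ are the regional and time effects. The parameter of interest is $\theta_0=(\rho_0',\gamma_0,\delta_0',\beta_0')'\in\mathbb{R}^{2p+k+1}$.

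Put $\mu_\varepsilon=\E\log\varepsilon_{it}^2$, $u_{it}=\log\varepsilon_{it}^2-\mu_\varepsilon$ and $U_t=(u_{1t},\dots,u_{nt})'$. Define
\[
S=I_n-\sum_{l=1}^p\rho_{l0}M_l,\qquad A=S^{-1}\Big(\gamma_0I_n+\sum_{l=1}^p\delta_{l0}M_l\Big),\qquad G_l=M_lS^{-1}.
\]
Since $Y_t^*=h_t^*+\mu_\varepsilon1_n+U_t$, equation \eqref{vol} has the reduced form
\begin{equation}\label{red}
Y_t^*=AY_{t-1}^*+S^{-1}(f_t+U_t),\qquad f_t=X_t\beta_0+\mu_0+(\alpha_{t0}+\mu_\varepsilon)1_n .
\end{equation}
Stacking $Y_t^*$, $Y_{t-1}^*$, $U_t$, $f_t$ and $X_t$ over $t=1,\dots,T$ gives arrays with $nT$ rows, which we call $y$, $y_-$, $u$, $f$ and $X$. We let $\F_t=\sigma(Y_0,\dots,Y_t)$.

\section{The Estimation Approach}\label{gmme}

Let $T\ge2$, $N=n(T-1)$, $J_n=I_n-1_n1_n'/n$ and $J_T=I_T-1_T1_T'/T$. The Helmert transformation sends $x=(x_1',\dots,x_T')'\in\mathbb{R}^{nT}$ to the vector $H'x\in\mathbb{R}^N$ with blocks
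\begin{equation}\label{helm}
(H'x)_t=\Big(\frac{T-t}{T-t+1}\Big)^{1/2}\Big(x_t-\frac1{T-t}\sum_{s=t+1}^Tx_s\Big),\qquad t=1,\dots,T-1 .
\end{equation}
Thus $H=F\otimes I_n$, where the $T\times(T-1)$ matrix $F$ satisfies $F'F=I_{T-1}$ and $FF'=J_T$. We write $J_N=I_{T-1}\otimes J_n$, $M_{lN}=I_{T-1}\otimes M_l$, and likewise for other $n\times n$ matrices. The transformed outcomes and disturbances are $Y_N=H'y$ and $U_N=H'u$, and the transformed regressors are
\[
R_N=(M_{1N}Y_N,\dots,M_{pN}Y_N,Z_N),\qquad Z_N=(H'y_-,M_{1N}H'y_-,\dots,M_{pN}H'y_-,H'X).
\]
The regional effects are removed by $H'$ and the time effects by $J_N$, so the residual vector is
\begin{equation}\label{res}
e(\theta)=J_N(Y_N-R_N\theta)=J_N\big(U_N-R_N(\theta-\theta_0)\big).
\end{equation}

Let $Q_N=(Q_1',\dots,Q_{T-1}')'$ be an $N\times k_q$ matrix of instruments, and let $P_1,\dots,P_m$ be non-stochastic $n\times n$ matrices with $\tr(J_nP_lJ_n)=0$. The moment functions and their variance matrix are
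\begin{align}
g_N(\theta)&=\big(e(\theta)'P_{1N}e(\theta),\dots,e(\theta)'P_{mN}e(\theta),\ e(\theta)'Q_N\big)',\notag\\
\Omega_N&=N^{-1}\E\big(g_N(\theta_0)g_N(\theta_0)'\big).\label{omega}
\end{align}
Given a symmetric matrix $\hat\Omega_N=\Omega_N+o_p(1)$, the optimal GMM estimator is
\[
\hat\theta_N=\argmin_{\theta\in\Theta}\ g_N(\theta)'\hat\Omega_N^{-1}g_N(\theta).
\]

In what follows, $|x|_r$ is the $\ell^r$ norm of a vector and $|x|=|x|_2$. For a matrix $K$, we let $\abs(K)$ be its entrywise absolute value and $\|K\|$ the largest of all row and column sums of $\abs(K)$. The letter $c$ denotes constants that do not depend on $n$ or $T$. Finally, $L_N$ is the $N\times p$ matrix with columns $M_{lN}Y_N-G_{lN}U_N$; it coincides with the matrix of that name in ODT.

\begin{assumption}\label{a1}
The $\varepsilon_{it}$ are i.i.d.\ with a fixed distribution, those with $t\ge1$ are independent of $Y_0$, and $\E|u_{it}|^{4+\kappa}<\infty$ for some $\kappa>0$. We write $\sigma_0^2$, $\mu_3$ and $\mu_4$ for the second, third and fourth moments of $u_{it}$.
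\end{assumption}
\begin{assumption}\label{a2}
$\|M_l\|\le c$ for $l=1,\dots,p$.
\end{assumption}
\begin{assumption}\label{a3}
$S$ is invertible and $\|S^{-1}\|\le c$.
\end{assumption}
\begin{assumption}\label{a4}
The regressors and fixed effects are non-stochastic. The averages of their squared entries are uniformly bounded, both over the sample and over the pre-sample periods $-h,\dots,0$ for every $h$ that occurs in Assumption~\ref{a5}(i).
\end{assumption}
\begin{assumption}\label{a5}
(i) $Y_0^*=\sum_{h=0}^{\bar h}A^hS^{-1}(f_{-h}+U_{-h})$ with $\bar h\le\infty$. (ii) $\|\sum_{h=0}^\infty\abs(A^h)\|\le c$.
\end{assumption}
\begin{assumption}\label{a6}
$Q_t$ is $\F_{t-1}$-measurable, and its entries have uniformly bounded absolute moments of order $2+\epsilon$ for some $\epsilon>0$. Both $N^{-1}Q_N'J_N(L_N,Z_N)$ and $N^{-1}Q_N'J_NQ_N$ converge in probability to constant matrices of full column rank.
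\end{assumption}

These are Assumptions 1--6 of ODT, less the parts we do not need. We use their Assumption~3 only at the true parameter. From their Assumption~4 we use only second moments, reading the bound on the regressors as a bound on averages that also covers the values generating $Y_0^*$. We also maintain three conventions that ODT use without listing them: $\|P_l\|\le c$, which their Lemmas~1 and~3 require; the eigenvalues of $\Omega_N$ are bounded away from zero, which their Lemma~3 and the inversion of $\Omega_N$ require; and $\theta_0$ is an interior point of $\Theta$.

The limiting variance involves two matrices. Let $B_l=J_n(P_l+P_l')J_n$, and let $C_N$ be the $m\times p$ matrix with entries $(T-1)\tr(B_lG_j)$. The first matrix is
\[
D_{1N}=-\frac1N\begin{pmatrix}\sigma_0^2C_N&0\\ Q_N'J_NL_N&Q_N'J_NZ_N\end{pmatrix}.
\]
For the second, let $\Phi=\sum_{h=1}^{T-1}(T-h)A^{h-1}S^{-1}$ and
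\[
(W_1,\dots,W_{2p+k+1})=(M_1A,\dots,M_pA,\ I_n,\ M_1,\dots,M_p,\ 0,\dots,0).
\]
The matrix $D_{2N}$ has the same size as $D_{1N}$. Its last $k_q$ rows are zero, and\footnote{In ODT, the factor $1/T$ in the first $p$ columns appears both in the definition of $\mathbf{b}_{l\rho_r}$ and in front of the matrix. It should appear once, as Lemma~\ref{l3} confirms.}
\[
(D_{2N})_{lj}=\frac{\sigma_0^2}{NT}\tr(B_lW_j\Phi),\qquad l=1,\dots,m .
\]
Since $\|\Phi\|\le cT$, we have $D_{2N}=O(T^{-1})$. Put $D_N=D_{1N}+D_{2N}$.

\begin{thm}\label{t1}
Under Assumptions~\ref{a1}--\ref{a6}, along any sequence of pairs $(n,T)$ with $N\to\infty$,
\begin{equation}\label{main}
(D_N'\Omega_N^{-1}D_N)^{1/2}\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\Nor(0,I_{2p+k+1}).
\end{equation}
In particular, the following statements hold whenever the probability limits in them exist.
\begin{enumerate}
\item If $T$ is fixed and $n\to\infty$, then
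\[
\sqrt n(\hat\theta_N-\theta_0)\xrightarrow{d}\Nor\Big(0,\ \plim\frac1{T-1}\big((D_{1N}+D_{2N})'\Omega_N^{-1}(D_{1N}+D_{2N})\big)^{-1}\Big).
\]
\item If $n\to\infty$ and $T\to\infty$, then
\[
\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{d}\Nor\Big(0,\ \plim\big(D_{1N}'\Omega_N^{-1}D_{1N}\big)^{-1}\Big).
\]
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{pt1}.
\end{proof}

Statements 1 and 2 are Theorem~1 of ODT, and \eqref{omega} is their definition of $\Omega_N$. Our proof shows that $\Omega_N$ is block diagonal. Its lower block is $\sigma_0^2N^{-1}\E(Q_N'J_NQ_N)$, and its upper block has entries
\begin{equation}\label{omegaform}
(\Omega_N)_{lj}=\frac{\sigma_0^4}{2n}\tr(B_lB_j)+\frac{T-1}{T}\cdot\frac{\mu_4-3\sigma_0^4}{4n}\sum_{i=1}^n(B_l)_{ii}(B_j)_{ii}.
\end{equation}
The closed form displayed in ODT lacks the factor $(T-1)/T$. The factor is easy to check for $T=2$: the transformed disturbance $(u_{i1}-u_{i2})/\sqrt2$ has half the fourth cumulant of $u_{it}$. The omission is harmless if $T\to\infty$, if $\mu_4=3\sigma_0^4$, or if the diagonals of the $B_l$ are negligible. Otherwise the optimal weights should be based on \eqref{omegaform}. For weights with any other positive definite limit, our proof gives asymptotic normality with the usual sandwich variance; see \eqref{lin}.

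\section{Conclusion}\label{conc}

We derived the limiting distribution of the optimal GMM estimator in the dynamic spatiotemporal ARCH model from one martingale representation and the martingale CLT. The argument is the same for short and long panels, and it requires only that $n(T-1)$ diverge. The dynamics of the model enter only through Lemma~\ref{l3}. To treat another linear panel model with i.i.d.\ disturbances and moments of the same kind, it would therefore suffice to prove the counterpart of that lemma.

\appendix
\section*{Appendix}
\section{Some Useful Lemmas}\label{app}

The norm $\|\cdot\|$ is submultiplicative for ordinary and Kronecker products, is invariant under transposition, and does not increase when entries are replaced by zeros. We have $\|J_n\|,\|J_T\|\le2$ and $nT\le2N$. Jensen's inequality, applied to each row, gives
\begin{equation}\label{schur}
|Kx|_r\le\|K\|\,|x|_r\qquad(r\ge1).
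\end{equation}
From now on, fix $r=2+\min(\epsilon,\kappa/2)$.

We use the martingale CLT \citep[Theorem~35.12]{Bil}, with Lyapunov's condition in place of Lindeberg's. For each $N$, let $(\zeta_\nu,\G_\nu)$ be a finite martingale difference sequence. If $N^{-1}\sum_\nu\E(\zeta_\nu^2\mid\G_{\nu-1})$ converges in probability to a constant $\tau^2>0$ and $\sum_\nu\E|\zeta_\nu|^r=o(N^{r/2})$, then $N^{-1/2}\sum_\nu\zeta_\nu\xrightarrow{d}\Nor(0,\tau^2)$.

Index the entries of $u$ by $\nu=n(t-1)+i$. Let $\G_\nu$ be generated by $Y_0$ and the first $\nu$ of the $\varepsilon_{it}$ in this order. Then $u_\nu$ is independent of $\G_{\nu-1}$, and $\F_t\subseteq\G_{nt}$. Call a random $a\in\mathbb{R}^{nT}$ \emph{predictable} if each $a_\nu$ is $\G_{\nu-1}$-measurable. Call $v=(v_1',\dots,v_{T-1}')'\in\mathbb{R}^N$ \emph{predetermined} if each $v_t$ is $\F_{t-1}$-measurable. By \eqref{helm}, the $s$th block of $Hv$ involves only those $v_t$ with $t\le s$. Hence
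\begin{equation}\label{pred}
\text{if $v$ is predetermined, then $Hv$ is predictable and $|Hv|=|v|$.}
\end{equation}

\begin{lemma}\label{l1}
Let $a$ be predictable and square integrable, and let $K$ be a non-stochastic $nT\times nT$ matrix. Let $d$ be the vector of diagonal entries of $K$, let $\Lambda$ be the strictly lower triangular part of $K+K'$, and put $w=a+\Lambda u$. Under Assumption~\ref{a1},
\[
\xi:=a'u+u'Ku-\sigma_0^2\tr K=\sum_{\nu=1}^{nT}\zeta_\nu,\qquad \zeta_\nu=w_\nu u_\nu+d_\nu(u_\nu^2-\sigma_0^2),
\]
is a sum of martingale differences, and
\begin{gather}
V:=\sum_\nu\E(\zeta_\nu^2\mid\G_{\nu-1})=\sigma_0^2|w|^2+2\mu_3d'w+(\mu_4-\sigma_0^4)|d|^2,\label{V}\\
\E\xi^2=\E V\le c\big(\E|a|^2+N\|K\|^2\big).\label{bound}
\end{gather}
\end{lemma}
\begin{proof}
We have $u'Ku=u'\Lambda u+\sum_\nu d_\nu u_\nu^2$, which gives the decomposition. Since $w$ is predictable and $u_\nu$ is independent of $\G_{\nu-1}$, the $\zeta_\nu$ are martingale differences and \eqref{V} holds. Thus $\E\xi^2=\E V\le c(\E|a|^2+\E|\Lambda u|^2+|d|^2)$. Finally, $\E|\Lambda u|^2\le4\sigma_0^2nT\|K\|^2$ by \eqref{schur}, and $|d|^2\le nT\|K\|^2$.
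\end{proof}

\begin{lemma}\label{l2}
Let $v$ be predetermined with $\E|v|_r^r=O(N)$. Let $B$ be a non-stochastic symmetric $n\times n$ matrix with $\tr B=0$ and $\|B\|\le c$, and put $\xi=v'U_N+\frac12U_N'B_NU_N$. Under Assumption~\ref{a1},
\begin{equation}\label{var}
\E\xi^2=\sigma_0^2\E|v|^2+\frac{\sigma_0^4}2(T-1)\tr(B^2)+(\mu_4-3\sigma_0^4)\frac{(T-1)^2}{4T}\sum_{i=1}^nB_{ii}^2 .
\end{equation}
If, as $N\to\infty$, $|v|^2/N$ converges in probability to a constant and $\E\xi^2/N\to\tau^2>0$, then $\xi/\sqrt N\xrightarrow{d}\Nor(0,\tau^2)$.
\end{lemma}
\begin{proof}
By \eqref{pred}, $\xi$ is the variable of Lemma~\ref{l1} with $a=Hv$ and $K=\frac12J_T\otimes B$. By \eqref{helm}, $(H'x)_t=0$ whenever $x_t=\dots=x_T$. This has two consequences.
\begin{enumerate}
\item[(a)] All $T$ blocks of $d$ are equal, so $H'd=0$ and $d'a=0$.
\item[(b)] In the $s$th block column of $\Lambda$, every block below the diagonal one equals $-B/T$. Hence the $(t,s)$ block of $H'\Lambda$ vanishes for $t>s$. The $s$th block of $\Lambda'a=(H'\Lambda)'v$ therefore involves only those $v_t$ with $t\le s$, so $\Lambda'a$ is predictable.
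\end{enumerate}
Substituting $w=a+\Lambda u$ in \eqref{V} and using (a), we get
\begin{equation}\label{V2}
V=\sigma_0^2|v|^2+\big(\tilde a'u+u'\tilde Ku\big)+(\mu_4-\sigma_0^4)|d|^2,
\end{equation}
where $\tilde a=2\Lambda'(\sigma_0^2a+\mu_3d)$ and $\tilde K=\sigma_0^2\Lambda'\Lambda$. By (b), $\tilde a$ is predictable, so Lemma~\ref{l1} applies to the bracket in \eqref{V2}. In particular, the bracket has mean $\sigma_0^4\tr(\Lambda'\Lambda)$. This proves \eqref{var}, because summing the squared entries of $J_T\otimes B$ and of its diagonal gives
\[
2\tr(\Lambda'\Lambda)+4|d|^2=(T-1)\tr(B^2),\qquad 4|d|^2=\frac{(T-1)^2}{T}\sum_iB_{ii}^2 .
\]

Since $(|v|^2/N)^{r/2}\le|v|_r^r/N$, the sequence $|v|^2/N$ is uniformly integrable. Its mean thus converges to its probability limit, and $|v|^2-\E|v|^2=o_p(N)$. Also $\E|\tilde a|^2=O(N)$ and $\|\tilde K\|\le c$, so by \eqref{bound} the bracket differs from its mean by $O_p(\sqrt N)$. Hence $V/N=\E V/N+o_p(1)\xrightarrow{p}\tau^2$.

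It remains to check Lyapunov's condition. The absolute column sums of $F$ are at most $2$, and its absolute row sums are at most $1+\sum_{j=1}^{T-1}1/j$. So $\|H\|\le2+\log T$, and \eqref{schur} gives
\[
\sum_\nu\E|\zeta_\nu|^r\le c\big(\E|Hv|_r^r+\E|\Lambda u|_r^r+|d|_r^r\big)\le cN(2+\log T)^r=o(N^{r/2}),
\]
since $2r\le4+\kappa$, $r>2$ and $T\le N+1$.
\end{proof}

\begin{lemma}\label{l3}
Under Assumptions~\ref{a1}--\ref{a6}, every column $R_{jN}$ of $R_N$ satisfies $\E|R_{jN}|^2=O(N)$, and
\[
\hat D_N:=\frac1N\frac{\partial g_N(\theta_0)}{\partial\theta'}=D_N+O_p(N^{-1/2}).
\]
\end{lemma}
\begin{proof}
We first bound the initial value. There are $\binom{h+2}2$ ways to write $h$ as an ordered sum of three non-negative integers, so $\binom{h+2}2\abs(A^h)\le\big(\sum_{j\ge0}\abs(A^j)\big)^3$ entrywise. Hence $\|A^h\|\le c(h+1)^{-2}$. Assumption~\ref{a4} gives $|f|^2\le cN$ and $|f_{-h}|^2\le cn(h+1)$. By Assumption~\ref{a5}(i) and Minkowski's inequality, $\E|Y_0^*|^2\le cn$.

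Let $\Psi$ have $(t,s)$ block $A^{t-s-1}S^{-1}$ for $1\le s<t\le T$ and zero blocks elsewhere. Then $\|\Psi\|\le c$, and the blocks of $\Psi$ add up to $\Phi$. Equation \eqref{red} gives
\[
y_-=(A^{t-1}Y_0^*)_{t=1}^T+\Psi(f+u),\qquad (I_T\otimes M_j)y=(I_T\otimes M_jA)y_-+(I_T\otimes G_j)(f+u).
\]
With $G_j=0$ for $j>p$, every column of $R_N$ therefore has the form
\[
R_{jN}=H'(z_j+\Gamma_ju),\qquad \Gamma_j=(I_T\otimes W_j)\Psi+I_T\otimes G_j,
\]
where $z_j$ is $\F_0$-measurable, $\E|z_j|^2=O(N)$ and $\|\Gamma_j\|\le c$. As $|H'x|\le|x|$, the first claim follows.

For $l\le m$, equations \eqref{res} and \eqref{bound} show that the $(l,j)$ entry of $-N\hat D_N$ is
\[
U_N'B_{lN}R_{jN}=u'(J_T\otimes B_l)(z_j+\Gamma_ju)=\sigma_0^2\tr\big((J_T\otimes B_l)\Gamma_j\big)+O_p(\sqrt N).
\]
The diagonal blocks of $\Psi$ vanish and the off-diagonal entries of $J_T$ equal $-1/T$. So the trace is $(T-1)\tr(B_lG_j)-T^{-1}\tr(B_lW_j\Phi)$, as required.

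The last $k_q$ rows of $-N\hat D_N$ form $Q_N'J_NR_N$. The non-zero entries of its difference from $Q_N'J_N(L_N,Z_N)$ have the form $q'J_NG_{jN}U_N=(HG_{jN}'J_Nq)'u$, where $q$ is a column of $Q_N$. They are $O_p(\sqrt N)$ by \eqref{pred} and \eqref{bound}.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{pt1}

\emph{The moments.} For fixed $\lambda=(\lambda_1,\dots,\lambda_m,\pi')'$, the variable $\lambda'g_N(\theta_0)$ is the $\xi$ of Lemma~\ref{l2} with $v=J_NQ_N\pi$ and $B=\sum_l\lambda_lB_l$. The conditions on $v$ hold by Assumption~\ref{a6} and \eqref{schur}. Thus \eqref{var} equals $N\lambda'\Omega_N\lambda$, which proves the block form \eqref{omegaform} and shows that $\Omega_N$ is bounded.

The first $m$ rows of $D_N$ are non-stochastic and bounded, and the others converge by Assumption~\ref{a6}. So every subsequence has a further subsequence along which $\Omega_N\to\Omega$ and $D_N\xrightarrow{p}D$, where $\Omega$ is positive definite and the last $k_q$ rows of the constant matrix $D$ have full column rank. It suffices to argue along such a subsequence. Lemma~\ref{l3} gives $\hat D_N\xrightarrow{p}D$, and Lemma~\ref{l2} with the Cram\'er--Wold device gives
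\[
\chi_N:=N^{-1/2}g_N(\theta_0)\xrightarrow{d}\Nor(0,\Omega).
\]

\emph{The rate.} Let $\Xi=\plim\hat\Omega_N^{-1}$, which is positive definite. Writing $b=\sqrt N(\theta-\theta_0)$, we have from \eqref{res} the exact expansion
\begin{equation}\label{exp}
N^{-1/2}g_N(\theta)=\chi_N+\hat D_Nb+N^{-1/2}\psi_N(b).
\end{equation}
The first $m$ entries of $\psi_N(b)$ are the quadratic forms $b'R_N'B_{lN}R_Nb/(2N)$, whose coefficients are $O_p(1)$ by Lemma~\ref{l3}. Its last $k_q$ entries are zero.

The criterion at $\hat\theta_N$ is no larger than at $\theta_0$, so $N^{-1/2}g_N(\hat\theta_N)=O_p(1)$. The last $k_q$ rows of \eqref{exp} are affine in $b$, with an $O_p(1)$ intercept and a slope whose limit has full column rank. Therefore $\hat b=\sqrt N(\hat\theta_N-\theta_0)=O_p(1)$.

\emph{The limit.} It follows that $\hat\theta_N$ is interior to $\Theta$ with probability tending to one. By \eqref{exp} and $\hat b=O_p(1)$, the first-order condition reads
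\[
\big(D+o_p(1)\big)'\big(\Xi+o_p(1)\big)\big(\chi_N+D\hat b+o_p(1)\big)=0 .
\]
Hence
\begin{equation}\label{lin}
\hat b=-(D'\Xi D)^{-1}D'\Xi\chi_N+o_p(1).
\end{equation}
So far we have used only that $\Xi$ is positive definite. For the optimal estimator $\Xi=\Omega^{-1}$, and so $\hat b\xrightarrow{d}\Nor\big(0,(D'\Omega^{-1}D)^{-1}\big)$. This proves \eqref{main}. Statement~1 follows from $N=n(T-1)$, and statement~2 from $D_{2N}=O(T^{-1})$. \qed

\end{document}
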